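# Conditionally Tight Lower Bounds for Minimum Duration Paths under a Single Congestion Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

When travel times vary over the day, a traveler must choose a departure time as well as a route. Consider a sparse network with $n$ nodes whose piecewise linear FIFO travel times have their breakpoints at the integers of $[0,T]$. A minimum duration path can be found exactly in $\tilde O(Tn^2)$ operations by examining every breakpoint, and to within additive error $\delta$ in $\tilde O(Tn/\delta)$ operations with a uniform time grid. We ask whether dynamic discretization discovery, or any other method, can do better in the worst case.

Assume that satisfiability of Boolean formulas cannot be decided exponentially faster than by exhaustive search. We show that the better of the two bounds then cannot be improved by a factor $n^\varepsilon$, whenever $T$ and $1/\delta$ are fixed positive powers of $n$. This holds even for planar networks in which every travel time is a multiple of one nearly constant curve. For $T=n$, the bound for exact solution is cubic in the size of the input. With two additional arcs having linear travel times, the lower bound extends to minimum travel time paths, where it matches the exact algorithm of He, Boland, Nemhauser and Savelsbergh. Without any assumption, we show that their discovery algorithm for minimum duration can be forced to explore $\Omega(nT/\log^4 n)$ breakpoints on single-curve networks, under every selection rule.

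**keywords:** minimum duration paths, time-dependent travel times, time discretization, dynamic discretization discovery, conditional lower bounds

## 1 Introduction

Congestion makes the time needed to traverse a road depend on when the road is entered. A traveler who is free to choose when to leave may wish to minimize the time between departure and arrival. This is the Minimum *Duration* Time-Dependent Path Problem (MDP). If time spent waiting at nodes is not counted, we obtain the Minimum *Travel Time* Time-Dependent Path Problem (MTTP). Throughout, travel times are piecewise linear and have the First-In First-Out (FIFO) property.

Foschini et al. (2014) solve the MDP with two shortest path computations per breakpoint. He et al. (2019) obtain the same bound for the MTTP, and observe that a breakpoint shared by the arcs leaving a node has to be examined only once. They also give dynamic discretization discovery (DDD) algorithms, which choose breakpoints adaptively. On their MDP test instances, DDD examines between 3% and 15% of the breakpoints, and the share falls as the networks grow.

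These instances have a special form. All breakpoints are at integer times. In two of the three families, each travel time function is moreover a multiple of one of three curves. Such an instance on a sparse network is described by $O(n+T)$ numbers, yet it has about $nT$ breakpoints, and examining them all takes about $Tn^2$ operations. This suggests three ways to obtain a better guarantee: exploit the shared curves, choose the breakpoints more cleverly, or accept a small error.

In this paper, we show the limits of all three. The first two results below assume a hypothesis on formula satisfiability, stated in Section 2. They hold for $T=n^\gamma$ and $\delta=n^{-\beta}$, with any fixed $\beta,\gamma>0$.

1. Solving the MDP to within additive error $\delta$ requires time $\big(Tn\min\{n,1/\delta\}\big)^{1-o(1)}$, even on planar networks of degree three with a *single* curve (Theorem 1). Thus a uniform grid is essentially optimal for $\delta\ge 1/n$, and breakpoint enumeration is essentially optimal for $\delta\le 1/n$.
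2. The same lower bound holds for the MTTP once two arcs with linear travel times are added (Theorem 2). Thus the exact MTTP bound of He et al. is essentially optimal on sparse networks.
3. Unconditionally, there are single-curve instances on which their DDD algorithm for the MDP explores $\Omega(nT/\log^4 n)$ breakpoints, however it selects them (Theorem 3).

The first result may be unexpected, because a similar-looking model is easy. If all arcs share one *speed* curve, then a static shortest route is fastest at every departure time (see Calogiuri et al. 2015, Adamo et al. 2021). Sharing one *travel time* curve, by contrast, is essentially as hard as giving every arc its own.

Section 2 defines the problems and reviews earlier work. Sections 3 and 4 prove the lower bounds for the MDP and the MTTP. Section 5 treats the DDD algorithm, and Section 6 lists what remains open.

## 2 Problem Description

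An instance consists of a directed network $(N,A)$ with a source and a sink, a horizon $[0,T]$, and positive, continuous, piecewise linear travel times $c_{i,j}(t)$ with slopes at least $-1$. A *timed path* is a source-to-sink route with an entry time for each arc, no earlier than the arrival from the preceding arc. It is *feasible* if it lies within $[0,T]$. Its *duration* is its arrival time minus its departure time, and its *travel time* is the sum of the travel times of its arcs. The MDP and the MTTP minimize these quantities over feasible timed paths. By the FIFO property, removing all intermediate waiting never increases the duration.

Fix a rational $\sigma\in(0,1/10]$, which may be arbitrarily small. Implied constants may depend on $\sigma$.

**Definition 1** *An instance is* single-curve *if*

- *the network is acyclic and planar, and each node meets at most three arcs;*
- *$T$ is an integer, and $c_{i,j}(t)=\ell_{i,j}f(t)$ for lengths $\ell_{i,j}\in[5,31]$ and one function $f$; and*
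- *$f$ is continuous, is linear between consecutive integers, and satisfies $|f(t)-1|\le\sigma/10$.*

The travel times of such an instance have slopes less than $7\sigma$ in absolute value, so the FIFO property holds strictly.

Two upper bounds apply to all networks with $O(n)$ arcs and integer breakpoints. Both count arithmetic operations.

- There are at most $n(T+1)$ node breakpoints. So enumeration solves the MDP and the MTTP in $\tilde O(Tn^2)$ operations (Foschini et al. 2014; He et al. 2019, Section 2 and Proposition 2).
- Rounding an optimal departure time down to a multiple of $\delta$ does not delay the arrival. So trying all such multiples solves the MDP to within $\delta$ in $\tilde O(Tn/\delta)$ operations.

A *formula* is a binary tree of AND and OR gates whose leaves are literals.

**Formula Hypothesis** *There are no constants $\varepsilon>0$ and $C$ such that satisfiability of formulas with $\nu$ variables and $g$ leaves can be decided in time $O(2^{(1-\varepsilon)\nu}g^C)$.*

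Abboud et al. (2016) introduced assumptions of this kind as a weaker alternative to the Strong Exponential Time Hypothesis; see also Abboud and Bringmann (2018). The distinction matters, since that hypothesis and several others were refuted in 2026 (see the account in arXiv:2612.27091, Section 1.3). It concerned conjunctions of clauses of bounded width, and we know of no refutation for general formulas. Our reductions are deterministic and do not themselves depend on any hypothesis.

The closest earlier lower bounds are those of Aubian et al. (2026), for fastest paths in networks whose edges are available during $K$ given time intervals in total. They exclude time $O((nK)^{1-\varepsilon})$ under the all-pairs shortest paths hypothesis, which Alman and Vassilevska Williams (2026) have since refuted. They also exclude it for "combinatorial" algorithms, under a hypothesis on triangle detection. Their networks contain copies of an arbitrary graph and give different edges different schedules. They do not cover planar networks, shared curves, or the dependence on $\delta$.

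A second line of work concerns arc costs that are linear in a parameter. Carstensen (1983) and Mulmuley and Shah (2001) show that the shortest path can change $n^{\Omega(\log n)}$ times. Gajjar and Radhakrishnan (2019) prove this for planar networks, and Foschini et al. (2014) transfer the general result to arrival time functions. These are bounds on the size of an object that an MDP algorithm need not compute. However, our Lemma 1 is a non-recursive variant of their constructions. The ideas of fixing one digit at each scale of weights, and of storing it in the height of a path, are theirs.

## 3 A Lower Bound for the MDP

We divide the variables of a formula into three groups, in the manner of Williams (2005), and write assignments to the groups as binary integers $w$, $y$ and $z$. The traveler chooses $z$ through the period in which the trip starts, $w$ through the fractional part of the departure time, and $y$ through the route.

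The network must therefore read the digits of $w$, evaluate the formula, and turn the outcome into a delay comparable to the spacing between departure times. We take these tasks in turn. The edges of auxiliary graphs are called *links*, to distinguish them from the arcs of the final instance.

### 3.1 Reading the digits of a number

Let $k\ge1$ and $B\ge2$ be integers, and let $\Lambda=(2^k-1)(B-1)$. The *lattice* has nodes $(h,r)$ for $0\le r\le h\le\Lambda$. For $h<\Lambda$, there is a *flat* link from $(h,r)$ to $(h+1,r)$ and a *rising* link from $(h,r)$ to $(h+1,r+1)$. A *crossing* is a path from $(0,0)$ to a node with $h=\Lambda$.

Group the $\Lambda$ steps of a crossing into consecutive *stages* $v=1,\dots,2^k-1$, each with steps $s=1,\dots,B-1$. The *rank* of stage $v$ is the largest $i$ such that $2^i$ divides $v$. Write an integer $0\le w<B^k$ in base $B$ as $w=\sum_{i=0}^{k-1}w_iQ_i$, where $Q_i=B^{k-1-i}$. Let $P_w$ be the crossing that, in every stage of rank $i$, rises exactly in the first $w_i$ steps.

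**Lemma 1** *There are integers $\omega_e$ and $\kappa_i$ with $O(k^2\log B)$ bits, computable in time polynomial in $\Lambda$, with the following property. Let flat links cost zero, and let a rising link $e$ in a stage of rank $i$ cost $\omega_e-\kappa_iw$. Then, for every integer $0\le w<B^k$, the unique cheapest crossing is $P_w$.*

**Proof.** For a crossing $P$, let $r_v$ be its height after stage $v$, with $r_0=0$, and put $d_v=r_v^2-r_{v-1}^2$. For $0\le i<k$, define

$$\Phi_i(P)=\sum_{v\text{ of rank }i}\Bigg[\sum_{\substack{s:\ P\text{ rises in}\\ \text{step }s\text{ of }v}}(2sQ_i-2w-1)+\sum_{j<i}Q_j\big(d_{v+2^j}-d_{v-2^j}\big)\Bigg].$$

The stages $v\pm2^j$ exist and have rank $j$.

Suppose that $P$ rises in the same steps as $P_w$ in all stages of rank less than $i$. Let $v$ have rank $i$, and let $j<i$. Both stages $v\pm2^j$ contain $w_j$ rises, so

$$d_{v+2^j}-d_{v-2^j}=2w_j\big(r_{v+2^j-1}-r_{v-2^j-1}\big).$$

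The difference of heights counts the rises in stages $v-2^j,\dots,v+2^j-1$. All these stages except $v$ have rank at most $j$. Hence the difference is the number of rises in $v$ plus a term that does not depend on $P$.

It follows that, up to a term that does not depend on $P$, the function $\Phi_i$ charges

$$2(sQ_i-w')-1,\qquad\text{where } w'=w-\sum_{j<i}w_jQ_j,$$

for each rise in step $s$ of a stage of rank $i$. Since $w_iQ_i\le w'\le(w_i+1)Q_i-1$, this charge is at most $-1$ for $s\le w_i$ and at least $1$ for $s>w_i$. Thus $\Phi_i(P)=\Phi_i(P_w)$ if $P$ also rises as $P_w$ does in all stages of rank $i$, and $\Phi_i(P)\ge\Phi_i(P_w)+1$ otherwise.

The $d_v$ are nonnegative and sum to at most $\Lambda^2$, and each occurs at most twice in $\Phi_i$. So $|\Phi_i(P)|\le U:=4B^k\Lambda^2$ for every crossing. Put $W=2U+1$ and $\Phi=\sum_iW^{k-1-i}\Phi_i$. If $i$ is the least rank at which the rises of $P$ and $P_w$ differ, then

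$$\Phi(P)-\Phi(P_w)\ge W^{k-1-i}-2U\sum_{j>i}W^{k-1-j}=1.$$

Finally, $d_v$ is the sum of $2r+1$ over the rises of stage $v$, where $r$ is the height before the rise. Hence $\Phi$ is a sum of link costs of the required form, with $\kappa_i=2W^{k-1-i}$. $\square$

For example, take $k=B=2$. There are three stages of one step each, with ranks $0,1,0$. The function $\Phi_0$ charges $3-2w$ for a rise in either outer stage, so both rise exactly when $w_0=1$. Given this, $\Phi_1$ charges $1-2w+4w_0=1-2w_1$ for a rise in the middle stage.

### 3.2 Evaluating a formula

A *strip* of length $m$ is a directed multigraph drawn without crossings, with its nodes on vertical lines $0,\dots,m$. Each link runs within the band from some line $h-1$ to line $h$, and is said to lie in *layer* $h$. Lines $0$ and $m$ contain one node each, the start and the end, and every node lies on a path between them. Strips can be joined in series, and strips of equal length can be joined in parallel.

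**Definition 2** *A* test *for $0\le w<S$ and $0\le z<Z$ is a strip together with integers $\alpha_e$, $\mu_h$, $p_{h,z}$ and $F(w)$, and bits $\chi_e\in\{0,1\}$. At $(w,z)$, a link $e$ in layer $h$ costs*
$$\alpha_e+\chi_e\,(p_{h,z}-\mu_hw).$$
*The test* accepts *if, for some integers $w$ and $z$ in these ranges, some start-to-end path costs at most $F(w)$.*

Parameters that we do not specify are zero. For a formula with $\nu$ variables and $g$ leaves, $J$ denotes a sufficiently large quantity of the form $g^{O(1)}2^{O(\sqrt\nu)}$.

**Proposition 1** *Let a formula have $\nu=\nu_1+\nu_2+\nu_3$ variables, and put $S=2^{\nu_1}$, $Y=2^{\nu_2}$ and $Z=2^{\nu_3}$. In time $(S+Y+Z)J$, one can construct a test that accepts if and only if the formula is satisfiable. It has length at most $J$, at most $YJ$ links, and data of $O(\nu^{3/2}+\log g)$ bits.*

**Proof.** We start from the classical series-parallel representation of a formula, padded with blank links. A leaf is one link, labeled with its literal. An AND gate joins two strips in series. An OR gate on strips of lengths $g_1$ and $g_2$ appends $g_2$ blank links to the first, prepends $g_1$ blank links to the second, and joins the results in parallel.

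By induction, the resulting strip has length $g$, at most $g^2$ links, and exactly one labeled link in each layer. An assignment satisfies the formula exactly when some start-to-end path has no false label.

Take $k=\lceil\sqrt\nu\,\rceil$ and $B=2^k$, so that $B^k\ge S$ and $\Lambda<4^k$. Join $Y$ copies of the strip in parallel, one for each $y$. Replace every link by a *reader*: a lattice, followed by a layer of *closing* links from its last column to the head of the replaced link. Give the lattice $B$ times the costs of Lemma 1. The coefficient of $w$ on a rising link depends only on its layer, as Definition 2 requires.

For a labeled link, add a penalty as follows.

1. *The literal concerns $y$.* If it is false in this copy, set $\alpha_e=1$ on the closing links.
2. *The literal concerns $z$.* Set $\chi_e=1$ on the closing links. In their layer $h$, set $p_{h,z}=1$ for those $z$ that make it false. No other literal uses this layer.
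3. *The literal concerns $w$.* Its truth depends on one digit $w_i$. Let $\pi(s)=1$ if it is false when $w_i=s$, and let $\pi(s)=0$ otherwise. Add $\pi(s)-\pi(s-1)$ to the rising links in step $s$ of stage $2^i$, and add $\pi(0)$ to the closing links.

Along $P_w$, the penalty is $1$ for a false literal and $0$ for a true one. Along any other crossing, the penalty is at least $-(B-1)$, while the lattice cost is higher by at least $B$.

Let $F_0(w)$ be the scaled lattice cost of $P_w$. Passing a reader therefore costs at least $F_0(w)$, and equality is attainable exactly when its link is blank or true. Every path passes $g$ readers, so $F(w)=gF_0(w)$ gives the required test. It has length $g(\Lambda+1)$ and at most $Yg^2(\Lambda+1)^2$ links. The bounds on bits and time follow from Lemma 1. $\square$

### 3.3 Realizing a test with one curve

We now simulate a test by very small changes in travel time. Two *gates* surround the test. The first prevents the traveler from reaching the test early, and the second magnifies any lateness on leaving it.

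Let the test have length $m_0$, have $E$ links, and have data bounded in absolute value by an integer $M\ge1$. Put

$$u_w=\frac{w}{2S},\qquad \Delta=\frac{\sigma}{20S},\qquad R=3SM,\qquad \eta=(1+\sigma)^{1-L},$$

where the positive integer $L$ is chosen below.

**The gated strip.** The traveler will carry an *offset* $u$, measuring lateness against a nominal schedule. Each link $e$ receives a shift $\zeta_e\in[0,\frac12)$, a constant $\xi_e$ and a bit $\chi_e$. Each layer $h$ receives functions $\psi_{h,z}$ on $[-1,1]$. The intended effect of a link in layer $h$ is

$$u\ \longmapsto\ u+\xi_e+\chi_e\,\psi_{h,z}(u-\zeta_e).\tag{1}$$

A *kink link for $w$* has $\chi_e=1$ and $\zeta_e=u_w$, and lies in a layer with $\psi_{h,z}(x)=\sigma|x|$. Under (1), it multiplies the *deviation* $u-u_w$ by $1+\sigma$ if the deviation is positive, and by $1-\sigma$ if it is negative.

Join the following three strips in series.

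- The *entry gate* consists of $S$ parallel paths. Path $w$ has $L$ kink links for $w$, followed by a *target link* with $\xi_e=-\eta(F(w)+\frac12)$.
- The test keeps its bits $\chi_e$, and has $\xi_e=\eta\alpha_e$ and $\psi_{h,z}(x)=\eta(p_{h,z}-2S\mu_hx)$.
- The *exit gate* consists of $S$ parallel paths. Path $w$ has $L$ kink links for $w$.

To reduce degrees, replace each node by a binary in-tree, a single link and a binary out-tree. Place all leaves at depth $q=\lceil\log_2(S+E)\rceil$, allowing nodes with one child, and attach the old links to distinct leaves in their planar order. The in-tree of the start and the out-tree of the end are paths. The new links have zero parameters.

The result is a strip of maximum degree three, with $O(q(SL+E))$ links and length $m\le(2q+2)(2L+m_0+2)$. Every $|\xi_e|$ is at most $\eta R$. Outside the kink layers, the values and slopes of the functions $\psi_{h,z}$ are also at most $\eta R$ in absolute value.

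Choose $L$ as small as possible subject to

$$\theta:=20m\eta R\ \le\ \frac{\sigma\Delta}{20mR}.\tag{2}$$

Since $\eta$ decreases geometrically in $L$ and $m$ grows linearly, $L=O(\lambda)$, where $\lambda=\log_2(2SME)$.

**The network.** Give each node on line $h$ the *nominal time* $30h+20$. A link with $\chi_e=0$ becomes one arc of length $30+\xi_e$. A link in layer $h$ with $\chi_e=1$ becomes three consecutive arcs, of lengths

$$10-\zeta_e,\qquad 10,\qquad 10+\zeta_e+\xi_e .$$

Its two inner nodes have nominal times $30h-\zeta_e$ and $30h+10-\zeta_e$.

Put two more arcs, of lengths $5$ and $10$, in front of the strip. Their tails have nominal times $5$ and $10$, and the first tail is the source. The end of the strip is the sink. Every route has nominal duration $D=30m+15$.

**The curve.** Let $H=30m+40$ and $T=3HZ$. Block $z$ begins at time $o_z=H(Z+z)$ and has length $H$. The *stations* are the multiples of $10$ and the *markers* $o_z+5$.

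Around each station $o_z+30h$ with $1\le h\le m$, set

$$f(o_z+30h+x)=1+\psi_{h,z}(x)/10\qquad(|x|\le1).$$

Within distance $1$ of every other station, set $f=1$. At all remaining integers, set $f=1+\sigma/10$, and interpolate linearly. By (2), $\eta R\le\sigma$, so this is a single-curve instance.

**Offsets and excesses.** Relative to block $z$, the offset of a visit to a node is the time of the visit, minus $o_z$, minus the node's nominal time. The *excess* of an arc traversal is its travel time minus the nominal time from its tail to its head. Without waiting, the excess equals the change in offset.

We call the part of a route from the tail of its target link to the head of its last test link the *core*.

**Lemma 2** *The instance has the following properties.*

*(a) On any timed path, any set of arcs has total excess at least $-\theta$.*

*(b) A link entered with offset in $[-\frac14,\frac34]$, and traversed without waiting, has the effect (1). The two initial arcs preserve such an offset.*

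*(c) Suppose a path without waiting uses target link $w$ and test path $P$, and enters every link of the core with offset within $2\theta$ of $u_w$. Then its offset changes over the core by*
$$\eta\big(\mathrm{cost}_{w,z}(P)-F(w)-\tfrac12\big),$$
*up to an error of at most $\eta/10$.*

**Proof.** (a) We have $f\ge1-\eta R/10$ everywhere. Each length is at most $31$ and is within $\eta R$ of the nominal time for its arc. So each excess is at least $-5\eta R$. A route has at most $3m+2\le4m$ arcs.

(b) The first arc of the link is entered at time $o_z+30h-10+u$, where $f=1$. This settles the case $\chi_e=0$. Otherwise, the middle arc is entered at time $o_z+30h+(u-\zeta_e)$, where $|u-\zeta_e|\le\frac34$. Its excess is $\psi_{h,z}(u-\zeta_e)$, which is at most $\frac1{10}$ in absolute value. The third arc is therefore entered within distance $1$ of $o_z+30h+10$, where $f=1$, and has excess $\xi_e$. The two initial arcs are also entered where $f=1$.

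(c) By (b), every link of the core has the effect (1). In a test layer, $\psi_{h,z}(u_w)=\eta(p_{h,z}-\mu_hw)$. Evaluating $\psi_{h,z}$ at the actual offset changes this by at most $2\theta\eta R$. The total error is at most $2mR\theta\eta$, which is at most $\eta/10$ by (2). $\square$

**Proposition 2** *The instance has $O((S\lambda+E)\lambda)$ nodes and horizon $O(Z(\lambda+m_0)\lambda)$. Its lengths, and the values of $f$ at integers, have $O(\lambda)$ bits. If the test accepts, some timed path within $[T/3,2T/3]$ has duration less than $D$. Otherwise, every feasible timed path has duration at least $D+\Delta$.*

**Proof.** The size bounds follow from $q,L=O(\lambda)$.

Suppose that test path $P$ costs at most $F(w)$ at $(w,z)$. Leave the source in block $z$ with offset $u_w$. Follow path $w$ of the entry gate, then $P$, then path $w$ of the exit gate, without waiting.

The deviation is zero until the core. Each link of the core changes it by at most $2\eta R$, so by induction its absolute value stays at most $\theta$. By Lemma 2(c), it is negative at the end of the core. The exit gate keeps it negative. The duration is therefore less than $D$, and the trip lies within block $z$.

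Conversely, suppose that a feasible timed path has duration less than $D+\Delta$. We may assume that it does not wait. Its total excess is less than $\Delta$. Applying Lemma 2(a) to a set of arcs and to its complement shows that

$$\text{every set of its arcs has total excess in }(-2\Delta,2\Delta).\tag{3}$$

We show in three steps that the test accepts.

*Step 1: the path starts near a marker.* At distance at least $2$ from all stations, $f=1+\sigma/10$. An arc entered there has excess at least $\sigma/2-\eta R>2\Delta$, contrary to (3). So the first three arcs are entered at distance less than $2$ from stations $a_0$, $a_1$ and $a_2$.

By (3), both $|a_1-a_0-5|$ and $|a_2-a_0-15|$ are less than $4+2\Delta<5$. Stations are multiples of $5$, so $a_1=a_0+5$ and $a_2=a_0+15$. If $a_0$ were a multiple of $10$, then $a_1$ and $a_2$ would be markers at distance $10<H$, which is impossible. Hence $a_0=o_z+5$ for some $z$. Relative to this block, all offsets are less than $2+2\Delta$ in absolute value.

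*Step 2: the path uses the same $w$ in both gates.* The middle arc of a kink link is entered at time $o_z+30h+x$, where $x=u-\zeta_e$ and $|x|<3$. By the definition of $f$, its excess is $\sigma\min\{|x|,1\}$. So (3) gives

$$|u-\zeta_e|<\frac1{10S}\quad\text{at the middle arc of every kink link used.}\tag{4}$$

Suppose the path uses entry path $w$ and exit path $w'$. By (3) and (4),

$$|u_w-u_{w'}|<\frac2{10S}+2\Delta<\frac1{2S},$$

so $w=w'$. Moreover, all offsets are within $\frac1{10S}+2\Delta<\frac14$ of $u_w$. By Lemma 2(b), every link has the effect (1).

*Step 3: the path passes the test.* By (4), the deviation at the first kink link exceeds $-\frac1{10}$. At the start of the core it is therefore at least $-(1-\sigma)^L/10\ge-\eta/10$.

Also by (4), the deviation on entering the last kink link of the exit gate is less than $\frac1{10}$. At the end of the core it is therefore at most $(1+\sigma)^{1-L}/10=\eta/10$.

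Lemma 2(a), applied to initial and final parts of the core, now bounds every deviation within the core by $\theta+\eta/10\le2\theta$ in absolute value. Thus Lemma 2(c) applies to the test path $P$ that is used, and gives

$$\eta\big(\mathrm{cost}_{w,z}(P)-F(w)-\tfrac12\big)-\frac{\eta}{10}\le\frac{\eta}{5}.$$

So $\mathrm{cost}_{w,z}(P)\le F(w)+\frac45$. Both the cost and $F(w)$ are integers, and hence the test accepts. $\square$

### 3.4 The lower bound

**Theorem 1** *Assume the Formula Hypothesis. Let $\beta$, $\gamma$ and $\varepsilon$ be positive rationals, and put $\rho=1+\gamma+\min\{\beta,1\}$. Consider single-curve instances with at most $n$ nodes, horizon $T\le n^\gamma$, and data of $O(\log^{3/2}n)$ bits. No algorithm, given $n$ and such an instance, finds the optimal MDP value to within additive error $n^{-\beta}$ in time $O(n^{\rho-\varepsilon})$.*

**Proof.** We may assume that $\varepsilon<\beta\le1$. Given a formula with $\nu$ variables, put $X=2^{\nu/\rho}$ and

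$$\nu_1=\lfloor\beta\nu/\rho\rfloor,\qquad\nu_3=\lfloor\gamma\nu/\rho\rfloor,\qquad\nu_2=\nu-\nu_1-\nu_3 .$$

Then $S\le X^\beta\le X$, $Y\le4X$ and $Z\le X^\gamma$.

After enlarging $J$, Propositions 1 and 2 give an instance with at most $XJ$ nodes and horizon at most $X^\gamma J$. Its optimal value is less than $D$ if the formula is satisfiable, and at least $D+\Delta$ otherwise. Choose an integer $n$ that is at least, and at most twice,

$$X\max\{3J,\ J^{1/\gamma},\ (100/\sigma^2)^{1/\beta}\}.$$

The instance has at most $n-2$ nodes, horizon at most $n^\gamma$, and data of $O(\nu^{3/2}+\log g)=O(\log^{3/2}n)$ bits. Furthermore,

$$n^{-\beta}\le\frac{\sigma^2}{100S}<\frac{\sigma\Delta}{4}.\tag{5}$$

So the supposed algorithm decides satisfiability in time

$$O(n^{\rho-\varepsilon})\le2^{(1-\varepsilon/\rho)\nu+O(\sqrt\nu)}g^{O(1)}.$$

Since $1+\gamma<\rho-\varepsilon$, this bound also covers constructing the instance, even with a separate table of travel times for every arc. This contradicts the hypothesis. $\square$

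The exponent $\rho$ is that of the better upper bound in Section 2. Routes in the hard instances have at most $J$ arcs, so the numbers arising in those two algorithms have only $J^{O(1)}$ bits. The lower bound is therefore not caused by the cost of arithmetic.

## 4 A Lower Bound for the MTTP

In the MTTP, the traveler could defeat the construction by waiting, for example to change $z$ halfway through the test. We remove this advantage with two arcs that charge for all time spent between them.

**Theorem 2** *Under the Formula Hypothesis, the conclusion of Theorem 1 also holds for the MTTP, on single-curve instances extended by one arc before the source and one arc after the sink. Both added arcs have linear travel times with slope at most $\sigma$ in absolute value.*

**Proof.** Take the instance in the proof of Theorem 1. Attach a new source and a new sink by arcs with travel times

$$c_{\rm in}(t)=\frac{\sigma}{1+\sigma}(T+1-t),\qquad c_{\rm out}(t)=\sigma(t+1).$$

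Both are positive on $[0,T]$. If the first arc is entered at time $t$ and reaches the old source at time $t'$, then $T+1-t'=(T+1-t)/(1+\sigma)$. Its travel time is therefore $\sigma(T+1-t')$. If the last arc is entered at time $t''$, the two arcs together take

$$\sigma(T+2)+\sigma(t''-t').$$

Put $D'=\sigma(T+2)+(1+\sigma)D$.

Suppose that the test accepts. The path of Proposition 2 lies in $[T/3,2T/3]$, and both new travel times are at most $(T+1)/10\le T/3$. So the path extends, without waiting, to a feasible timed path with travel time less than $D'$.

Suppose that the test does not accept. By Proposition 2, every feasible timed path has $t''-t'\ge D+\Delta$. By Lemma 2(a), its travel time on the old arcs is at least $D-\theta$, whether or not it waits. Its total travel time is thus at least

$$D'+\sigma\Delta-\theta\ \ge\ D'+\sigma\Delta/2 .$$

By (5), an answer with error $n^{-\beta}$ distinguishes the two cases. The running time calculation is unchanged. $\square$

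In particular, for $T=n^\gamma$, the hypothesis excludes exact algorithms with running time $O(Tn^{2-\varepsilon})$ for both problems.

## 5 Breakpoints Explored by Dynamic Discretization Discovery

The gates alone give an unconditional bound for Algorithm 1 of He et al. (2019). We first recall how that algorithm computes its lower bound. Let $\mathrm{arr}_i(\tau)$ be the earliest arrival time at the sink when leaving node $i$ at time $\tau$, with travel times extended as constants outside $[0,T]$. This function is continuous and strictly increasing.

The algorithm keeps a list of backward shortest path trees, one for each explored breakpoint, ordered by their end times at the sink. The first end time is the earliest possible arrival, and the last is $T$. Two consecutive end times $t<t^+$ give each node $i$ the interval

$$I_i=\{\tau:\ t\le\mathrm{arr}_i(\tau)\le t^+\}.$$

The bound for this pair is the cost of a cheapest route when arc $(i,j)$ costs $\min_{\tau\in I_i}c_{i,j}(\tau)$. A stronger bound is used only when the pair is *resolved*, which requires that no $I_i$ have a breakpoint of node $i$ in its interior. The algorithm's lower bound is at most the bound for each pair. Its upper bound is the duration of a feasible path.

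**Theorem 3** *For every even $S\ge2$ and every $Z\ge1$, there is a single-curve instance with $n=O(S\log^2S)$ nodes and horizon $T=O(Z\log^2S)$ with the following property. Under any breakpoint selection rule, the algorithm's upper and lower bounds differ by more than $\sigma/(40S)$ until it has explored $SZ/2=\Omega(nT/\log^4n)$ breakpoints.*

**Proof.** Apply Proposition 2 to the test with one link, of constant cost $1$, and with $F\equiv0$. The sizes are as stated. The test does not accept, so every upper bound is at least $D+\Delta$.

Fix $z$ and an even $w<S$, and consider the route that uses path $w$ in both gates. We assign an entry time to each of its arcs. Up to the end of the core, use the trip that starts in block $z$ with offset $u_w$ and does not wait. This trip leaves the core with offset $u_w+\eta/2$. For all later arcs, use the entry time with offset $u_w$. The travel times at the assigned entry times sum to $D+\eta/2$.

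From any of these node-time pairs, the earliest arrival at the sink has offset in the *window*

$$[u_w-2\theta,\ u_{w+1}].$$

The lower limit follows from Lemma 2(a), since all assigned offsets are at least $u_w-\eta/2$. For the upper limit, a traveler who has left the core can simply continue along the route. Any other traveler can go to the end of the core, wait until offset $u_{w+1}$, and use exit path $w+1$.

The $SZ/2$ choices of $(w,z)$ give disjoint windows of arrival times. If the list has fewer than $SZ/2$ trees, some window contains no end time. The first end time is no later than the right end of this window, and the last end time $T$ lies beyond it. So the window lies strictly between two consecutive end times.

For this pair, each assigned entry time lies in the interior of its interval $I_i$. The middle arc of a kink link is entered exactly at a breakpoint, so the pair is not resolved. Its bound is therefore at most $D+\eta/2$. The difference between the algorithm's bounds is at least $\Delta-\eta/2>\Delta/2=\sigma/(40S)$. $\square$

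## 6 Concluding Remarks

Under the Formula Hypothesis, we have determined the worst-case exponent of the MDP on sparse networks with integer breakpoints, for all polynomial horizons and accuracies. It is attained by a uniform grid or by complete enumeration. Planarity, small slopes and a single shared curve do not lower it. A polynomially better guarantee for dynamic discretization discovery would therefore have to use further properties of the data. Our instances are deliberately adversarial, and they do not conflict with the savings observed in practice.

Three questions remain. We do not know whether the two additional arcs in Theorem 2 can be removed. For the MTTP with error much larger than $1/n$, we have not matched the lower bound, because a uniform grid can incur a new error at every stop. Finally, our construction does not establish the additional factor in the number of arcs that enumeration pays on dense networks.

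## References

Abboud, Amir, Karl Bringmann. 2018. Tighter connections between Formula-SAT and shaving logs. *Proceedings of ICALP 2018*.

Abboud, Amir, Thomas Dueholm Hansen, Virginia Vassilevska Williams, Ryan Williams. 2016. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proceedings of STOC 2016*, 375–388.

Adamo, Tommaso, Gianpaolo Ghiani, Emanuela Guerriero. 2021. On path ranking in time-dependent graphs. *Computers & Operations Research* **135**.

Alman, Josh, Virginia Vassilevska Williams. 2026. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

arXiv:2612.27091. 2026. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. Preprint.

Aubian, Guillaume, Filippo Brunelli, Feodor Dragan, Guillaume Ducoffe, Michel Habib, Allen Ibiapina, Laurent Viennot. 2026. Complexity gaps between point and interval temporal graphs for some reachability problems. arXiv:2501.11380, version of January 2026.

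Calogiuri, Tobia, Gianpaolo Ghiani, Emanuela Guerriero. 2015. The time-dependent quickest path problem: Properties and bounds. *Networks* **66**(2).

Carstensen, Patricia J. 1983. *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan.

Foschini, Luca, John Hershberger, Subhash Suri. 2014. On the complexity of time-dependent shortest paths. *Algorithmica* **68**(4) 1075–1097.

Gajjar, Kshitij, Jaikumar Radhakrishnan. 2019. Parametric shortest paths in planar graphs. *Proceedings of FOCS 2019*. arXiv:1811.05115.

He, Edward, Natashia Boland, George Nemhauser, Martin Savelsbergh. 2019. Dynamic discretization discovery algorithms for time-dependent shortest path problems. *Optimization Online*, Eprint 2019-02-7082.

Mulmuley, Ketan, Pradyut Shah. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* **63**(2) 253–267.

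Williams, Ryan. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* **348**(2–3) 357–365.
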